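\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\Law}{\operatorname{Law}}

\title{Affine Reverse Diffusion: High-Accuracy Sampling\\ from One Bit of the Denoiser per Step}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The reverse step of DDPM is exact when it is given the clean sample $x_0$. It stops being exact when $x_0$ is replaced by its posterior mean, even if that mean is learned perfectly. We show that this substitution is free for all data if and only if the reverse kernel is affine in $x_0$. We then construct reverse steps that use the ordinary Gaussian denoiser and are affine except on a rare clipping event. In these steps the network only biases the sign of the injected noise. For any data in $\R^d$ with a finite first moment, one evaluation per step gives total variation error $\delta$, plus a training error term, after $d\cdot\mathrm{polylog}(d/\delta)$ steps, with a logarithmic dependence on the final noise level. No proposal is rejected and no earlier evaluation is stored. The schedule can be deterministic, and each step needs only one coordinate of the denoiser. A whole sample therefore uses $\widetilde O(d)$ scalar outputs of the network, against $\widetilde O(d^{3/2})$ for the best earlier bound, and $d/2$ are necessary. For a random schedule the number of steps is optimal among affine sign samplers up to a constant factor, logarithms included, in the usual high-accuracy regime.
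\end{abstract}

\section*{Introduction}

A denoising diffusion probabilistic model (DDPM) generates data by repeating one operation: estimate the clean sample from the current state, and take the reverse step that would be correct if the estimate were true \citep{ho2020}. \citet{mo2026} show that this step is an exact discrete-time reverse of the forward process when the true $x_0$ is supplied. They leave open what is lost when an estimate is supplied instead. Part of the loss has nothing to do with training. With the exact posterior mean, $T$ steps of DDPM have total variation error $\widetilde O(d/T)$ \citep{liyan2025}, and the dependence on $T$ cannot be improved \citep{jiao2025}.

Known remedies give up the simple form of the step. Accelerated and collocation methods combine several evaluations of the network \citep{licai2024,gatmiry2026}. The closest result to ours is that of \citet{chen2026}, who run a rejection sampler inside every step. For general data they reach error $\delta$ with a number of evaluations that is linear in the (intrinsic) dimension and cubic in the logarithm of $d/\delta$. Every sampler needs $\widetilde\Omega(\sqrt d)$ evaluations of an approximate score \citep{xun2026}. For score error $E$, the optimal number has recently been identified as $\widetilde\Theta(\sqrt d+d(E/\delta)^2)$ \citep{accuracy2026}; see also \citet{settling2026}. These bounds count evaluations of the whole $d$-dimensional output. They amount to $\widetilde O(d^2)$ scalars when $E$ is comparable to $\delta$, and to $\widetilde O(d^{3/2})$ scalars at best.

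We keep the form of DDPM and change the step that the estimate is plugged into. Theorem~\ref{thm:exact} shows that plugging in the posterior mean is exact for all data precisely when the step is affine in $x_0$. It also shows that strict exactness is expensive: resolution $\sigma$ on a cube takes $(1+o(1))d/\sigma^2$ steps. Our main results are that a small failure probability reduces this cost to $d$ times logarithms, and that the standard denoiser for isotropic Gaussian noise suffices. Theorem~\ref{thm:main} uses a random noise schedule and reads one inner product per step. Theorem~\ref{thm:fixed} uses a fixed geometric schedule and reads one coordinate per step. Thus a memoryless sampler with one evaluation per step can converge faster than every power of $1/T$, while reading no more numbers in total than polylogarithmically many full evaluations contain. Theorem~\ref{thm:lower} gives the corresponding lower bounds.

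Several ingredients have precedents. Choosing the sign of a symmetric increment from a gradient is the idea of the Barker proposal \citep{livingstone2022} and of the first-order skew-symmetric schemes of \citet{iguchi2024}. Random time grids remove bias in the weighted estimators of \citet{bally2015} and \citet{henry2017}; here the weights become probabilities. The zig-zag process samples a fixed target using one partial derivative at a time and tolerates unbiased errors in it \citep{bierkens2019}. Passing a conditional expectation through a linear parametrization underlies generator matching in continuous time \citep{holderrieth2025}. Changing the reverse step while keeping the Gaussian marginals goes back to DDIM \citep{song2021ddim}.

Section~\ref{sec:prelim} fixes the setting, and Section~\ref{sec:exact} characterizes exact plug-in steps. Section~\ref{sec:sign} builds the sampler with a random schedule. Section~\ref{sec:beyond} treats fixed schedules, single coordinates and lower bounds. The longer proofs are in the appendices.

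\section{Posterior Mean of $x_0$ Given a Noisy Sample}\label{sec:prelim}

Let $x_0\sim\mu$ on $\R^d$ with $\E|x_0|\le M$. For $v>0$ let $p_v$ be the density of
\[
y=x_0+\sqrt v\,\epsilon,\qquad \epsilon\sim\cN(0,I),
\]
so that $\partial_vp_v=\frac12\Delta p_v$. The DDPM state divided by $\sqrt{\bar\alpha_t}$ has this form, with $v=(1-\bar\alpha_t)/\bar\alpha_t$. The optimal noise predictor and the posterior mean are
\begin{equation}\label{eq:tweedie}
\epsilon^*(y,v)=\E[\epsilon\mid y]=-\sqrt v\,\nabla\log p_v(y),\qquad \hat x_0=y-\sqrt v\,\epsilon^*(y,v).
\end{equation}
A trained predictor $\epsilon_\theta$ is any measurable function. Its excess training loss at level $v$ is
\[
e(v)^2=\E_{y\sim p_v}|\epsilon_\theta(y,v)-\epsilon^*(y,v)|^2 .
\]

Our samplers pass through states $y_T,\dots,y_0$ at levels $v_T>\dots>v_0=\sigma^2$. As usual for general data, the target is the slightly smoothed law $p_{\sigma^2}$. We write
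\[
\cE=\frac1T\sum_{t=1}^T\E\,e(v_t)^2
\]
for the average excess loss, where the expectation is over the schedule if it is random. For an accuracy $\delta\in(0,1/2]$, put
\begin{equation}\label{eq:logs}
\Lambda=\log\Big(\mathrm e+\frac{M}{\sigma\delta}\Big),\qquad L=\Big\lceil C_0\log\frac{2d\Lambda}{\delta}\Big\rceil,
\end{equation}
where $C_0$ is a sufficiently large absolute constant. The letters $c,C$ denote positive absolute constants. Total variation $\TV$ is half the $L^1$ distance, and $\clip(a)$ is the point of $[-\frac12,\frac12]$ nearest to $a$.

\section{Exact Plug-in Conditions}\label{sec:exact}

We first allow arbitrary state spaces and arbitrary noise. In this section the data lie in $K=(-1,1)^d$.

\begin{definition}\label{def:exact}
A bridge family of length $T$ assigns to each $x_0\in K$ a Markov chain $y_T,\dots,y_0$. The law of $y_T$ does not depend on $x_0$. The step from $y_t=y$ has a positive, jointly measurable density $q_t(y'\mid y,x_0)$, continuous in $x_0$, with respect to a reference kernel that does not depend on $x_0$. The family is \emph{plug-in exact} if, for every law of $x_0$ on $K$ and every $t$, the conditional density of $y_{t-1}$ given $y_t$ is almost surely
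\[
q_t\big(\cdot\mid y_t,\ \E[x_0\mid y_t]\big).
\]
\end{definition}

The reverse process of \citet{mo2026}, started from pure noise, is a bridge family. For a plug-in exact family, a perfectly trained least-squares denoiser reproduces the law of every $y_t$ with no error.

\begin{theorem}\label{thm:exact}
\begin{enumerate}[label=\Roman*.]
\item A bridge family is plug-in exact if and only if, for each $t$, the map $x\mapsto q_t(y'\mid y,x)$ is affine for almost every transition $(y,y')$.
\item Let $0<\sigma<1$. Suppose that a plug-in exact family admits a function $f$ with $\E|f(y_0)-x_0|^2\le d\sigma^2$ for all $x_0\in K$. Then $T\ge(1-11\sigma^{2/3})\,d/\sigma^2$. Such a family exists with $T=d\lceil\sigma^{-2}\rceil$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:exact}.
\end{proof}

In DDPM the \emph{mean} of the step is affine in $x_0$, but its \emph{density} is not, so the substitution has a cost. The obstruction in Part II is positivity: an affine density that is nonnegative on all of $K$ carries little information about $x_0$. We will require positivity only for the values of $x_0$ that are plausible given the current state.

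\section{Generating Samples by an Affine Reverse Step}\label{sec:sign}

The basic step draws a Gaussian increment and lets the denoiser bias its sign. For $S\subseteq\{1,\dots,d\}$, let $\Delta_S$ be the Laplacian in the coordinates $S$, and let $Q_u^S$ be convolution with $\cN(0,uI)$ in those coordinates.

\begin{lemma}\label{le:sign}
Let $y\sim p_v$, and let $z$ be an independent standard Gaussian vector in the coordinates $S$. Let $u>0$, and let $\alpha\in\R$ satisfy
\begin{equation}\label{eq:small}
\frac{\alpha^2}{v}\le\frac1{32L(|S|+L)} .
\end{equation}
Put $a=\alpha\langle z,\nabla\log p_v(y)\rangle$ and draw $s\in\{-1,1\}$ with conditional mean $\clip(a)$. Then $\Prob(|a|>\frac12)\le \mathrm e^{-L}$, and the density of $y+s\sqrt u\,z$ is within $L^1$ distance $\mathrm e^{-L}$ of
\begin{equation}\label{eq:image}
Q_u^S\big(p_v-\alpha\sqrt u\,\Delta_Sp_v\big).
\end{equation}
\end{lemma}
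\begin{proof}
See Appendix~\ref{app:sign}.
\end{proof}

Without clipping, $sz$ has the Gaussian density multiplied by $1+a$. By \eqref{eq:tweedie} this is affine in $\hat x_0$, and accordingly \eqref{eq:image} is linear in $\mu$. It remains to turn \eqref{eq:image} into the density at a lower noise level. A suitable random step size does this exactly.

\begin{proposition}\label{prop:identity}
Let $v,\eta>0$, let $E$ be exponential with mean one, and put $\tau=\eta E^2$. Apply \eqref{eq:image} to $p_{v+\tau}$ with $S=\{1,\dots,d\}$, $u=\tau$ and $\alpha=2\sqrt\eta$. The average of the result over $E$ is $p_v$.
\end{proposition}
\begin{proof}
Let $F(r)=p_{v+2\eta r^2}$. The heat equation gives $F'(r)=2\eta r\,\Delta p_{v+2\eta r^2}$. Since $\alpha\sqrt\tau=2\eta E$, expression \eqref{eq:image} equals $F(E)-F'(E)$. Both $F$ and $F'$ are bounded in $L^1$, and
\[
\int_0^\infty \mathrm e^{-r}\big(F(r)-F'(r)\big)\,dr=F(0)=p_v.\qedhere
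\]
\end{proof}

The average is taken over the \emph{higher} noise level, with the lower one held fixed. The schedule is therefore drawn in the forward direction, before sampling starts. This gives Algorithm~\ref{alg:random}.

\begin{algorithm}[ht]
\caption{Sampling with a random schedule}\label{alg:random}
\begin{algorithmic}[1]
\State $\kappa=1/(128L(d+L))$, \quad $T=\lceil2\Lambda/\kappa\rceil$
\State $v_0=\sigma^2$ and $v_t=v_{t-1}(1+\kappa E_t^2)$, with $E_1,\dots,E_T$ independent exponentials of mean one
\State $y_T\sim\cN(0,v_TI)$
\For{$t=T,\dots,1$}
\State $z\sim\cN(0,I)$, \quad $a=-2\sqrt{\kappa v_{t-1}/v_t}\;\langle z,\epsilon_\theta(y_t,v_t)\rangle$
\State draw $s\in\{-1,1\}$ with mean $\clip(a)$
\State $y_{t-1}=y_t+s\sqrt{v_t-v_{t-1}}\;z$
\EndFor
\State \Return $y_0$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
For every $\mu$ with $\E|x_0|\le M$ and every $\epsilon_\theta$, Algorithm~\ref{alg:random} takes a fixed number $T=O((d+L)L\Lambda)$ of steps, and
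\[
\TV\big(\Law(y_0),\,p_{\sigma^2}\big)\le\delta+4\sqrt{\Lambda\cE}.
\]
If $\epsilon_\theta=\epsilon^*$, the probability that any step is clipped is at most $\delta$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The term $\delta$ comes only from clipping and from the initialization. The law of $y_0$ includes the randomness of the schedule, so a new schedule is drawn for each sample.

\begin{remark}
The network affects the output only through the $T$ signs. Replacing $\clip(a)$ by any conditionally unbiased estimate with values in $[-1,1]$, for example by stochastic rounding, leaves the law of the output unchanged.
\end{remark}

\section{Fixed Schedules, Single Coordinates and Optimality}\label{sec:beyond}

\subsection{One Coordinate per Step on a Fixed Schedule}

We now remove the randomness of the schedule and replace the inner product by a single coordinate. Both changes rest on one quadrature rule. Let $P_j$ be the Legendre polynomials, and define
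\[
\omega_r(u)=\sum_{j=0}^{L-1}(2j+1)P_j(2r-1)P_j(2u-1),\qquad
w(\xi;h,r,b)=2h\xi(1-\xi)+2b\,\xi\,\omega_r(\xi^2).
\]

\begin{lemma}\label{le:quad}
Let $G(u)$ be the density of $\cN(0,(1+u)I_n)$, and let $G'=\partial_uG=\frac12\Delta G$. Suppose that $0<h\le1/(16\sqrt n)$, $r\in[-L^{-2},0]$ and $|b|\le h/L^2$. Let $\xi$ be uniform on $(0,1)$ and put $w=w(\xi;h,r,b)$. Then $|w|\le18h\xi$, and
\[
\Big\|\,\E\big[G(h\xi^2)-w\,G'(h\xi^2)\big]-\big(G(0)-b\,G'(hr)\big)\Big\|_{L^1}\le6\cdot4^{-L}.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:quad}.
\end{proof}

Algorithm~\ref{alg:fixed} uses the rule twice. With $n=1$, it turns a sign step in a random coordinate into the operator $1-\frac{w_2}2\Delta$, in units where $v_t=1$. With $n=d$, it averages such operators into one backward step of the heat equation. Here $\mathbf e_i$ is the $i$-th basis vector.

\begin{algorithm}[ht]
\caption{Sampling with a fixed schedule and one coordinate per step}\label{alg:fixed}
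\begin{algorithmic}[1]
\State $h_1=(72L)^{-2}$, \quad $h_2=h_1/(18dL^2)$, \quad $\kappa=h_2/L^2$, \quad $T=\lceil2\Lambda/\kappa\rceil$, \quad $v_t=\sigma^2(1-\kappa)^{-t}$
\State $y_T\sim\cN(0,v_TI)$
\For{$t=T,\dots,1$}
\State draw $i\in\{1,\dots,d\}$, $r\in[-L^{-2},0]$ and $\xi_1,\xi_2\in(0,1)$ uniformly and independently
\State $z\sim\cN(0,1)$, \quad $g\sim\cN(0,I_d)$
\State $w_2=w(\xi_2;h_2,r,\kappa)$, \quad $w_1=w(\xi_1;h_1,0,d\,w_2)$
\State $a=-w_1\,z\,\epsilon_\theta^{(i)}(y_t,v_t)\big/\big(2\sqrt{h_1}\,\xi_1\big)$
\State draw $s\in\{-1,1\}$ with mean $\clip(a)$
\State $y_{t-1}=y_t+s\sqrt{v_th_1}\;\xi_1z\,\mathbf e_i+\sqrt{v_th_2}\;\xi_2\,g$
\EndFor
\State \Return $y_0$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:fixed}
For every $\mu$ with $\E|x_0|\le M$ and every $\epsilon_\theta$, Algorithm~\ref{alg:fixed} is a Markov chain on a deterministic schedule that reads $T=O(dL^6\Lambda)$ coordinates of $\epsilon_\theta$ in total. It satisfies
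\[
\TV\big(\Law(y_0),\,p_{\sigma^2}\big)\le\delta+CL^2\sqrt{\Lambda\cE}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:fixed}.
\end{proof}

In particular, for the exact denoiser and fixed $d,M,\sigma$, a budget of $T$ steps gives error at most $\exp(-c(T/d)^{1/7})$ once $T$ is large. If the schedule may be random, each step can also be made to \emph{change} only one coordinate.

\begin{proposition}\label{prop:local}
Modify Algorithm~\ref{alg:fixed} as follows. Take $\kappa=h_1/(dL^2)$, $T=\lceil4\Lambda/\kappa\rceil$, $v_0=\sigma^2$ and $v_t=v_{t-1}(1+\kappa E_t)$, with independent exponentials $E_t$ of mean one. Set $w_2=\kappa v_{t-1}/v_t$ and omit the term containing $g$. Then $T=O(dL^4\Lambda)$, and the total variation error is at most $\delta+CL\sqrt{\Lambda\cE}$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:fixed}.
\end{proof}

\begin{remark}
This saves arithmetic whenever the network can be updated incrementally. Suppose that $\epsilon_\theta(y,v)=\gamma(v)y+V\psi_v(Wy)$, where $W\in\R^{N\times d}$, $V\in\R^{d\times N}$, and $\psi_v$ costs $O(N)$ operations. If $Wy$ is stored, each step of Proposition~\ref{prop:local} costs $O(N)$. A complete sample then costs as much as $O(L^4\Lambda)$ forward passes, with no smoothness assumption. For a general deep network, one coordinate may cost as much as a full pass.
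\end{remark}

\subsection{Lower Bounds}

Point masses already give the lower bounds. For $\mu=\delta_{x_0}$ we have $\epsilon^*(y,v)=(y-x_0)/\sqrt v$, so the quantity $a$ in either algorithm is an affine function of $x_0$.

\begin{definition}
An \emph{affine sign sampler} learns about $x_0$ only through signs $s_1,\dots,s_T$. Before the $j$-th sign it chooses an affine function $a_j$, using its own randomness and the earlier signs. The sign $s_j$ has conditional mean $a_j(x_0)$ whenever $|a_j(x_0)|\le\frac12$. Otherwise the step is said to be clipped, and the sign is arbitrary.
\end{definition}

\begin{theorem}\label{thm:lower}
Let $x_0\sim\cN(0,R^2I)$ with $R\ge200\sigma$, and let the data law be $\delta_{x_0}$. Suppose that a sampler returns $y_0$ with $\Prob(|y_0-x_0|\le2\sigma\sqrt d)\ge\frac12$.
\begin{enumerate}[label=\Roman*.]
\item If the sampler reads $T$ adaptively chosen linear functionals of values of $\epsilon^*$, each to infinite precision, then $T\ge d/2$.
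\item If it is an affine sign sampler, and the probability that any step is clipped is at most $\delta\le1/100$, then
\[
T\ge c\,d\,\log(1/\delta)\,\log(R/\sigma).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

By Markov's inequality, the hypothesis on $y_0$ holds whenever the total variation error, averaged over $x_0$, is at most $1/4$. Part I thus shows that Theorems~\ref{thm:main} and~\ref{thm:fixed} read an optimal number of scalars, up to logarithms, among all algorithms.

The proof of Theorem~\ref{thm:main} uses $M$ only in an initialization bound that is linear in $|x_0|$. Hence Algorithm~\ref{alg:random} with $M=R\sqrt d$ meets the hypotheses of Part II. If $\mathrm e^{-d}\le\delta\le1/d$ and $1/\delta\le R/\sigma\le \mathrm e^{1/\delta}$, it takes $O(d\log(1/\delta)\log(R/\sigma))$ steps. In this range it is optimal among affine sign samplers up to an absolute constant.

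\section*{Conclusion}

The error caused by replacing $x_0$ with its posterior mean comes from the Gaussian form of the DDPM step. With an affine step, the same denoiser and the same single evaluation per step give an error that decays faster than any power of the number of steps. Only $\widetilde\Theta(d)$ scalar outputs of the denoiser are needed for a sample.

The samplers still take order $d$ sequential steps. They do not improve on the $\widetilde O(\sqrt d)$ full evaluations available for very accurate scores, and they do not adapt to a small intrinsic dimension. The logarithmic factors in Theorem~\ref{thm:fixed} have not been optimized. We do not know whether a deterministic schedule can attain the bound of Theorem~\ref{thm:main}.

\appendix

\section{Proof of Theorem \ref{thm:exact}}\label{app:exact}

\emph{Part I.} The densities are positive, so the laws of the chain for different $x_0$ have the same null sets. The conditional density of $y_{t-1}$ given $y_t$ is $\E[q_t(\cdot\mid y_t,x_0)\mid y_t]$. If $q_t$ is affine, the expectation passes inside, which proves sufficiency.

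For necessity, take the data law $\lambda\delta_x+(1-\lambda)\delta_{x'}$, with $x,x'\in K$ and $\lambda\in(0,1)$ all rational. Let $\rho(y)\in(0,\infty)$ be the likelihood ratio of $y_t$ under $x$ against $x'$. The posterior weight of $x$ is $\lambda'=\lambda\rho(y)/(\lambda\rho(y)+1-\lambda)$. Exactness gives
\[
\lambda'q_t(y'\mid y,x)+(1-\lambda')q_t(y'\mid y,x')=q_t\big(y'\mid y,\lambda'x+(1-\lambda')x'\big)
\]
for almost every $(y,y')$. There are countably many choices of $(x,x',\lambda)$, so one null set serves for all of them. For fixed $y,x,x'$, the weights $\lambda'$ are dense in $[0,1]$. By continuity the identity holds for all weights, and then for all $x,x'\in K$.

\emph{Part II.} We bound the trace of the Fisher information of each step, as is done in state tomography \citep{gill2000}. Fix $t$ and $y$, and write $q_t(y'\mid y,x)=A(y')+\langle B(y'),x\rangle$. Then $\int A=1$ and $\int B=0$. Positivity on $K$ gives $\|B\|_1\le A$. If $\|x\|_\infty\le r<1$, the trace of the Fisher information of this step is
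\[
\int\frac{|B|^2}{A+\langle B,x\rangle}\le\int\frac{A^2}{(1-r)A}=\frac1{1-r}.
\]
The scores of successive steps are martingale differences. The trace for the whole chain is therefore at most $T/(1-r)$.

The van Trees inequality \citep{gill1995} states that the Bayes mean squared error is at least $d^2/(I+I_0)$. Here $I$ is the prior average of the trace of the Fisher information, and $I_0$ is the corresponding trace for the prior, which must vanish on the boundary. The product prior with factors $r^{-1}\cos^2(\pi x_i/2r)$ on $[-r,r]$ has $I_0=d\pi^2/r^2$. Hence
\[
d\sigma^2\ge\frac{d^2}{T/(1-r)+d\pi^2/r^2}.
\]
Taking $r=\sigma^{2/3}$ gives $T\ge(1-\sigma^{2/3})(1-\pi^2\sigma^{2/3})d/\sigma^2\ge(1-11\sigma^{2/3})d/\sigma^2$.

For the upper bound, visit each coordinate $n=\lceil\sigma^{-2}\rceil$ times. At a visit to coordinate $i$, add to a running sum for that coordinate a sign $s$ drawn with probability $(1+sx_0^{(i)})/2$. These steps are affine and positive on $K$. The final sums divided by $n$ are unbiased for $x_0$, with variance at most $\sigma^2$ in each coordinate. \qed

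\section{Proof of Lemma \ref{le:sign}}\label{app:sign}

Let $n=|S|$ and $W=\langle z,\epsilon^*(y,v)\rangle$, so that $|a|=|\alpha||W|/\sqrt v$. By \eqref{eq:tweedie} and Jensen's inequality, for $\lambda^2\le\frac12$,
\[
\E\,\mathrm e^{\lambda W}\le\E\,\mathrm e^{\lambda\langle z,\epsilon\rangle}=(1-\lambda^2)^{-n/2}\le \mathrm e^{n\lambda^2}.
\]
Take $\lambda=\pm4L|\alpha|/\sqrt v$. By \eqref{eq:small}, $\lambda^2\le L/(2(n+L))$. Therefore
\[
\E\,\mathrm e^{4L(|a|-1/2)}\le2\mathrm e^{L/2-2L}\le \mathrm e^{-L}.
\]
The left side bounds both $\Prob(|a|>\frac12)$ and $\E|a-\clip(a)|$.

Let $\varphi$ be the density of $z$. For fixed $y$, the function $\clip(a)$ is odd in $z$, so $sz$ has density $\varphi(z)(1+\clip(a))$. Replacing this by $\varphi(z)(1+a)$ changes the joint density of $(y,sz)$ by $\E|a-\clip(a)|\le \mathrm e^{-L}$ in $L^1$. Under the resulting signed measure, the density of $y+\sqrt u\,z$ at a point $x$ is
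\[
\int\varphi(z)\Big[p_v(x-\sqrt u\,z)+\alpha\big\langle z,\nabla p_v(x-\sqrt u\,z)\big\rangle\Big]dz .
\]
Gaussian integration by parts in the second term gives \eqref{eq:image}. \qed

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

We first prove a bound that serves for all three samplers. Each has $T=O(dL^6\Lambda)$. For $C_0$ large in \eqref{eq:logs}, we thus have $L\ge7$ and
\begin{equation}\label{eq:Lchoice}
2T\mathrm e^{-L/2}\le\delta/2 .
\end{equation}

The schedule is a Markov chain, and so is its time reversal. Hence $(v_t,y_t)$, for $t=T,\dots,0$, is a Markov chain. One step draws $v_{t-1}$ from its conditional law given $v_t$, then the auxiliary variables, and then the sign. Let $\pi_t$ be the law of a pair $(v_t,y)$ with $y\mid v_t\sim p_{v_t}$. Let $K_t$ be the transition kernel when $\epsilon^*$ is used. Write $a_t^*$ and $a_t^\theta$ for the values of $a$ computed from $\epsilon^*$ and $\epsilon_\theta$, and put
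\[
D=\sum_{t=1}^T\E_{\pi_t}|a_t^\theta-a_t^*|^2 .
\]

\begin{lemma}\label{le:accumulate}
Suppose that $\TV(\pi_tK_t,\pi_{t-1})\le \mathrm e^{-L}$ for all $t$, and that $\E v_T^{-1/2}\le \mathrm e^{-\Lambda}/\sigma$. Then $\TV(\Law(y_0),p_{\sigma^2})\le\delta+\sqrt D$.
\end{lemma}
\begin{proof}
We have $\TV(\cN(x,vI),\cN(0,vI))\le|x|/\sqrt{2\pi v}$. The initial law is therefore within $M\mathrm e^{-\Lambda}/(\sqrt{2\pi}\sigma)\le\delta/2$ of $\pi_T$. At this cost we may start from $\pi_T$.

By contraction of total variation, the chain that uses $\epsilon^*$ then has marginals within $T\mathrm e^{-L}$ of the laws $\pi_t$. The chain that uses $\epsilon_\theta$ differs from it only in the laws of the signs. Two signs with means $m,m'\in[-\frac12,\frac12]$ have relative entropy at most
\[
\frac{(m-m')^2}{1-m'^2}\le\frac43(m-m')^2 .
\]
The squared difference of the clipped means is at most $\min(1,|a_t^\theta-a_t^*|^2)$. Its expectation under the chain that uses $\epsilon^*$ is thus at most $\E_{\pi_t}|a_t^\theta-a_t^*|^2+T\mathrm e^{-L}$. By the chain rule, the relative entropy of that chain with respect to the other is at most $\frac43(D+T^2\mathrm e^{-L})$.

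Pinsker's inequality bounds the distance between the two chains by $\sqrt D+T\mathrm e^{-L/2}$. Adding $T\mathrm e^{-L}$ and the initialization error, and using \eqref{eq:Lchoice}, proves the lemma.
\end{proof}

We check the hypotheses for Algorithm~\ref{alg:random}. Start step $t$ from $\pi_t$. Then $(v_{t-1},v_t)$ has its forward joint law, and $y_t\sim p_{v_t}$ given both levels. The step is that of Lemma~\ref{le:sign} with $\alpha=2\sqrt{\kappa v_{t-1}}$ and $u=v_t-v_{t-1}$. Condition \eqref{eq:small} holds because $\alpha^2/v_t\le4\kappa$.

Now condition on $v_{t-1}$ alone and average over $E_t$. Proposition~\ref{prop:identity}, with $\eta=\kappa v_{t-1}$, shows that the conditional density of $y_{t-1}$ is within $\mathrm e^{-L}$ of $p_{v_{t-1}}$ in $L^1$. This gives the first hypothesis.

For the second, use $(1+u)^{-1/2}\le1-u/2+3u^2/8$ for $u\ge0$, together with $\E E_t^2=2$ and $\E E_t^4=24$:
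\[
\E v_T^{-1/2}\le\sigma^{-1}(1-\kappa+9\kappa^2)^T\le\sigma^{-1}\mathrm e^{-\kappa T/2}\le\sigma^{-1}\mathrm e^{-\Lambda}.
\]
Finally, $z$ is independent of $y_t$ and of the schedule, so $D\le4\kappa T\cE\le12\Lambda\cE$. This proves the error bound.

Suppose that $\epsilon_\theta=\epsilon^*$. Under $\pi_t$, step $t$ is clipped with probability at most $\mathrm e^{-L}$. By the comparisons in the proof of Lemma~\ref{le:accumulate}, some step of the algorithm is clipped with probability at most $\delta/2+T(\mathrm e^{-L}+T\mathrm e^{-L})\le\delta$. \qed

\section{Proof of Lemma \ref{le:quad}}\label{app:quad}

The polynomials $\sqrt{2j+1}\,P_j(2u-1)$ are orthonormal on $[0,1]$. Hence
\begin{equation}\label{eq:reproduce}
\int_0^1\omega_r(u)f(u)\,du=f(r)\qquad\text{for every polynomial $f$ of degree less than $L$.}
\end{equation}
We use the standard bounds $|P_j|\le1$ on $[-1,1]$ and $|P_j(\pm\cosh\vartheta)|\le \mathrm e^{j\vartheta}$ for $\vartheta\ge0$. Since $1\le|2r-1|\le1+2/L^2\le\cosh(2/L)$, they give $|\omega_r|\le \mathrm e^2L^2\le8L^2$ on $[0,1]$. It follows that $|w|\le2h\xi+16h\xi=18h\xi$.

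The derivative of $(1-\xi)G(h\xi^2)$ in $\xi$ is $-G(h\xi^2)+2h\xi(1-\xi)G'(h\xi^2)$. Integrating this over $(0,1)$, and substituting $u=\xi^2$ in the remaining term, gives
\begin{equation}\label{eq:parts}
\E\big[G(h\xi^2)-wG'(h\xi^2)\big]=G(0)-b\int_0^1\omega_r(u)\,G'(hu)\,du .
\end{equation}

The map $u\mapsto G(u)$ is holomorphic from the disc $|u|<1$ into $L^1(\R^n)$. Let $\rho=1/(2\sqrt n)$. For complex $|u|\le\rho$, a Gaussian integral gives
\[
\|G(u)\|_{L^1}=\Big(\frac{|1+u|}{\operatorname{Re}(1+u)}\Big)^{n/2}\le(1-\rho^2)^{-n/4}\le2 .
\]
By Cauchy's estimate, $\|G'\|_{L^1}\le4/\rho$ on $|u|\le\rho/2$. Since $h\le\rho/8$, the Taylor polynomial of $G'$ of degree $L-1$ has error at most
\[
\frac4\rho\sum_{j\ge L}4^{-j}=\frac{16}{3\rho}\,4^{-L}
\]
on $|u|\le h$. Apply \eqref{eq:reproduce} to this polynomial. Replacing the integral in \eqref{eq:parts} by $G'(hr)$ then changes the right side by at most
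\[
|b|\,(8L^2+1)\,\frac{16}{3\rho}\,4^{-L}\le9h\cdot\frac{16}{3\rho}\,4^{-L}\le6\cdot4^{-L}
\]
in $L^1$. \qed

\section{Proofs of Theorem \ref{thm:fixed} and Proposition \ref{prop:local}}\label{app:fixed}

Consider one step of Algorithm~\ref{alg:fixed} with $\epsilon^*$ and $y_t\sim p_{v_t}$. Rescale space so that $v_t=1$. Then $p_{1+u}=\mu*G(u)$, with $G$ as in Lemma~\ref{le:quad} for $n=d$. Convolution with $\mu$ does not increase $L^1$ errors, and neither does taking a product with a Gaussian density in other coordinates. So the lemma applies to $p_1$, both in all coordinates and in a single one.

\emph{The coordinate move.} Fix $r,\xi_2$ and $i$. Lemma~\ref{le:quad} applies to $w_2$ with $n=d$, because $h_2\le1/(16\sqrt d)$ and $\kappa=h_2/L^2$. It gives $d|w_2|\le18dh_2=h_1/L^2$. The lemma therefore also applies to $w_1$ with $n=1$, and $|w_1|\le18h_1\xi_1$.

Given $\xi_1$, the move along $\mathbf e_i$ is the step of Lemma~\ref{le:sign} with
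\[
S=\{i\},\qquad u=h_1\xi_1^2,\qquad \alpha=\frac{w_1}{2\sqrt u}.
\]
Here $\alpha^2\le81h_1=1/(64L^2)$, so \eqref{eq:small} holds. Up to $\mathrm e^{-L}$ in $L^1$, the move produces the density $Q_u^{\{i\}}(p_1-\frac{w_1}2\partial_i^2p_1)$.

Average over $\xi_1$, using Lemma~\ref{le:quad} with $n=1$, $r=0$ and $b=dw_2$. This gives $p_1-\frac{dw_2}2\partial_i^2p_1$, up to a further $6\cdot4^{-L}$. Averaging over $i$ then gives
\begin{equation}\label{eq:coordinate}
p_1-\frac{w_2}2\,\Delta p_1,\qquad\text{up to }\ \mathrm e^{-L}+6\cdot4^{-L}\ \text{ in }L^1 .
\end{equation}

\emph{The added noise.} Adding $\sqrt{h_2}\,\xi_2g$ turns \eqref{eq:coordinate} into $\mu*[G(h_2\xi_2^2)-w_2G'(h_2\xi_2^2)]$. By Lemma~\ref{le:quad} with $n=d$, its average over $\xi_2$ is $\mu*[G(0)-\kappa G'(h_2r)]$, up to $6\cdot4^{-L}$. Since $h_2r$ is uniform on $[-\kappa,0]$,
\[
\E\big[G(0)-\kappa G'(h_2r)\big]=G(0)-\int_{-\kappa}^0G'(u)\,du=G(-\kappa).
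\]
The output of the step is thus within total variation $\frac12(\mathrm e^{-L}+12\cdot4^{-L})\le \mathrm e^{-L}$ of $p_{1-\kappa}$. In the original scale this is $p_{v_{t-1}}$.

We also have $v_T\ge\sigma^2\mathrm e^{2\Lambda}$, so Lemma~\ref{le:accumulate} applies. Because $i$ is uniform and independent of $y_t$,
\[
D\le\frac{81h_1T\cE}{d}=81\cdot18\,L^4\kappa T\cE\le CL^4\Lambda\cE .
\]
This proves Theorem~\ref{thm:fixed}.

For Proposition~\ref{prop:local}, we again have $d|w_2|\le h_1/L^2$, so \eqref{eq:coordinate} holds given both noise levels. In the original scale it reads $p_{v_t}-\frac12\kappa v_{t-1}\Delta p_{v_t}$. This equals $F(E_t)-F'(E_t)$ for $F(r)=p_{v_{t-1}(1+\kappa r)}$. As in Proposition~\ref{prop:identity}, its average over $E_t$ is $p_{v_{t-1}}$. Moreover,
\[
\E(1+\kappa E_t)^{-1/2}\le1-\frac\kappa2+\frac{3\kappa^2}4\le \mathrm e^{-\kappa/4}.
\]
Lemma~\ref{le:accumulate} therefore applies, now with $D\le81h_1T\cE/d\le CL^2\Lambda\cE$. \qed

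\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

All posterior laws below are conditional on the sampler's own randomness as well as on its observations. A ball of radius $r$ in $\R^n$ has volume at most $(2\pi \mathrm e\,r^2/n)^{n/2}$.

\emph{Part I.} Each query reveals one linear functional of $x_0$. If $T<d/2$, the posterior is still $\cN(0,R^2I)$ on a subspace of dimension $n\ge d/2$. Any ball of radius $2\sigma\sqrt d$ then has posterior probability at most $(8\mathrm e\,\sigma^2/R^2)^{n/2}<\frac12$. This contradicts the hypothesis.

\emph{Part II.} Fix a smooth function $\psi$ with $|\psi|\le\frac34$ and $\psi(a)=a$ on $[-\frac12,\frac12]$, which is constant on $(-\infty,-1]$ and on $[1,\infty)$. Let $C_1$ bound the absolute values of the second derivatives of $\log(1\pm\psi)$. Modify the experiment so that $s_j$ always has mean $\psi(a_j(x_0))$. Nothing changes before the first clipped step. The probability of clipping is therefore still at most $\delta$, and the sampler succeeds with probability at least $\frac12-\delta$.

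Write $b_j=\nabla a_j$. After $j$ signs, the posterior density is
\[
\nu_j(x)\propto \mathrm e^{-|x|^2/(2R^2)}\prod_{l\le j}\big(1+s_l\psi(a_l(x))\big).
\]
Hence, on all of $\R^d$,
\begin{equation}\label{eq:hessian}
-\nabla^2\log\nu_j\preceq J_j:=R^{-2}I+C_1\sum_{l\le j}b_lb_l^\top .
\end{equation}
Put $\lambda_j=b_j^\top J_{j-1}^{-1}b_j$. This number is determined before the $j$-th sign is drawn.

We first show that a large $\lambda_j$ forces clipping. Suppose that $\lambda_j>0$, and let $u=2J_{j-1}^{-1}b_j/\lambda_j$. Then $\langle b_j,u\rangle=2$ and $u^\top J_{j-1}u=4/\lambda_j$. By \eqref{eq:hessian},
\[
\nu_{j-1}(x)\le \mathrm e^{2/\lambda_j}\sqrt{\nu_{j-1}(x+u)\,\nu_{j-1}(x-u)}\le\tfrac12\,\mathrm e^{2/\lambda_j}\big(\nu_{j-1}(x+u)+\nu_{j-1}(x-u)\big).
\]
The slab $U=\{|a_j|\le\frac12\}$ and its translates $U+u$ and $U-u$ are disjoint. Integrating over $U$ gives $\nu_{j-1}(U)\le\frac12\mathrm e^{2/\lambda_j}\nu_{j-1}(U^c)$, and so
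\[
\nu_{j-1}(U^c)\ge\tfrac12\,\mathrm e^{-2/\lambda_j}.
\]
Let $\lambda_*=4/\log(1/\delta)$, and let $B$ be the event that some $\lambda_j$ exceeds $\lambda_*$. At the first such $j$, the step is clipped with conditional probability at least $\frac12\sqrt\delta$. Therefore $\Prob(B)\le2\sqrt\delta$.

Next we use the determinant potential familiar from linear bandits \citep{abbasi2011}. Outside $B$,
\[
\det J_T=R^{-2d}\prod_{j=1}^T(1+C_1\lambda_j)\le R^{-2d}\,\mathrm e^{C_1\lambda_*T}.
\]
Let $x^*$ maximize $\nu_T$. By \eqref{eq:hessian}, $\nu_T(x)\ge\nu_T(x^*)\exp(-\frac12(x-x^*)^\top J_T(x-x^*))$. Integrating gives $\sup\nu_T\le(2\pi)^{-d/2}\sqrt{\det J_T}$. Outside $B$, every ball of radius $2\sigma\sqrt d$ thus has posterior probability at most $(2\sqrt{\mathrm e}\,\sigma/R)^d\,\mathrm e^{C_1\lambda_*T/2}$. Consequently
\[
\frac14\le\frac12-\delta-2\sqrt\delta\le\Big(\frac{2\sqrt{\mathrm e}\,\sigma}{R}\Big)^d\mathrm e^{C_1\lambda_*T/2}.
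\]
Since $R/\sigma\ge200\ge(8\sqrt{\mathrm e})^2$, this gives $C_1\lambda_*T\ge d\log(R/\sigma)$. That is,
\[
T\ge\frac{d\,\log(1/\delta)\,\log(R/\sigma)}{4C_1},
\]
which completes the proof. \qed

\end{document}
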